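\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear, round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Psim}{P_{\mathrm{sim}}}
\newcommand{\Pmar}{P_{\mathrm{mar}}}

\begin{document}

\title{A short proof of the asymptotic equivalence of predictive classifiers based on stratified graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian predictive classifier can label the test observations one at a time or all together. Nyman, Xiong, Pensar and Corander showed that for stratified graphical models the two rules become equivalent as the training data grow, and that they also become equivalent to the rules based on ordinary graphical models. Their proofs expand the scores using Stirling's approximation. Here we prove each theorem in a few lines, with no approximation of the gamma function. The simultaneous score is a quotient of rising factorials, and the marginal score is the same quotient with ordinary powers. As a supplement we show that the equivalence holds when the structures are learned from the data, a case where the original proof assumes that the two learned graphs coincide.
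\end{abstract}

\section{Introduction}
\label{sec:intro}
In supervised classification the distribution of the features within a class is known only through a finite training sample. Predictive inference \citep{Geisser93} accounts for this by averaging over the posterior distribution of the parameters. The averaging makes test observations from the same class dependent. A \textit{simultaneous} classifier retains this dependence and scores a labeling of the entire test set, whereas a \textit{marginal} classifier scores each observation alone. The latter is much cheaper, so it is useful to know when the two agree.

\citet{Corander13} proved that they agree asymptotically for conditionally independent discrete features, and \citet{Cui16} treated Gaussian features. \citet{Nyman14} allowed the features to follow a graphical model (GM) or a stratified graphical model (SGM). Their Theorem 1 states that the marginal and simultaneous SGM classifiers are asymptotically equivalent, and their Theorem 2 states the same of the SGM and GM classifiers. To prove the first they apply Stirling's approximation to every log-gamma term, regroup the resulting sums, evaluate their limits and check that these cancel. To prove the second they repeat the expansion for both models and then compare the counts in merged and unmerged cells. We know of no other proofs of these two theorems.

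Here we show that none of these calculations is needed. The first theorem reduces to the fact that $b(b+1)\cdots(b+r-1)/b^r \to 1$ as $b \to \infty$. It then reduces the second theorem to a single test observation, for which the chain rule of probability suffices. The ingredients are classical. The rising factorial form of the Dirichlet-multinomial distribution is standard, see e.g.\ \citet[Section 5.4]{Buntine10}, as is its multinomial limit, see e.g.\ \citet[Section 3.6.2.2]{Krinsman22}, and \citet{Freedman77} made the analogous comparison for sampling without replacement. The closest arguments in classification concern a different model, based on partition exchangeability. There \citet{Amiryousefi21a} compared rising factorials with powers to handle the normalizing coefficients, and \citet{Amiryousefi21b} argued informally that the test counts become negligible beside the training counts.

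Sections \ref{sec:SGM} and \ref{sec:ML} recall the models and the formula that defines the scores. The theorems are stated in Section \ref{sec:classifier}, and Section \ref{sec:examples} examines their hypotheses through small examples. A brief discussion follows, and the complete proofs are in the Appendix.

\section{Stratified graphical models}
\label{sec:SGM}
The notions in this section are those of \citet{Nyman13}; for background on graphs see \citet{Lauritzen96}. Each node $\delta$ of a finite undirected graph $G$ carries a feature $X_\delta$ with finitely many outcomes, not necessarily two. For a set of nodes $A$, an outcome of the corresponding features is written $x_A$. The graph is \textit{decomposable} when its cliques, i.e.\ maximal complete sets, can be ordered as $C_1,\ldots,C_c$ so that for $t \geq 2$ the set $S_t = C_t \cap (C_1 \cup \cdots \cup C_{t-1})$ lies within one earlier clique. The sets $S_t$ are the \textit{separators}, and they are counted with multiplicity.

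\begin{definition}[Stratum]
Let $\{\delta,\gamma\}$ be an edge whose endpoints have common neighbors. A stratum on this edge is a set of joint outcomes of the features at those neighbors. A distribution satisfies the stratum if $X_\delta$ and $X_\gamma$ are independent given each outcome in the set.
\end{definition}

\begin{definition}[Decomposable stratified graph]
A decomposable stratified graph (SG) $G_L$ is a decomposable graph $G$ with a collection $L$ of strata, such that no stratified edge lies within a separator and the stratified edges within any one clique share a node.
\end{definition}

An SGM consists of an SG and a distribution that factorizes over $G$ and satisfies the strata. A GM is the special case with no strata.

In a decomposable SG a stratified edge lies in exactly one clique, and its common neighbors are the other nodes of that clique. Number the features of a clique as $X_1,\ldots,X_d$, with a node shared by the stratified edges last, and call $\Pi_j = (X_1,\ldots,X_{j-1})$ the \textit{parents} of $X_j$. Two outcomes of $\Pi_d$ are \textit{merged} if they differ in a single coordinate $\gamma$ and their other coordinates form an outcome in the stratum on $\{\gamma,d\}$. The equivalence classes generated by merging are called \textit{groups}. For $j<d$ each outcome of $\Pi_j$ is a group by itself. The features of a separator are numbered arbitrarily, and all their groups are single outcomes.

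\section{Writing the marginal likelihood with rising factorials}
\label{sec:ML}
Consider a dataset $\X$ and a clique or separator $A$. Let $n_{jil}$ be the number of observations with $X_j = i$ and $\Pi_j$ in group $l$, and let $\alpha_{jil}$ be arbitrary fixed positive hyperparameters. Omitting the index $i$ indicates summation over it, as in $n_{jl} = \sum_i n_{jil}$. Building on \citet{Cooper92} and \citet{Dawid93}, \citet{Nyman13} give the marginal likelihood as
\begin{equation}
\label{eq:ML}
P(\X \mid G_L) = \frac{\prod_{C} P_C(\X)}{\prod_{S} P_S(\X)},
\qquad
P_A(\X) = \prod_{j,l} \frac{\Gamma(\alpha_{jl})}{\Gamma(\alpha_{jl}+n_{jl})} \prod_i \frac{\Gamma(\alpha_{jil}+n_{jil})}{\Gamma(\alpha_{jil})},
\end{equation}
where $C$ runs over the cliques and $S$ over the separators. We use \eqref{eq:ML} only as the definition of the scores.

For $b>0$ and an integer $r \geq 0$, write $b^{\overline{r}} = b(b+1)\cdots(b+r-1)$, with $b^{\overline{0}}=1$. The identity $\Gamma(b+1) = b\,\Gamma(b)$ gives $\Gamma(b+r)/\Gamma(b) = b^{\overline{r}}$, so that
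\begin{equation}
\label{eq:rising}
P_A(\X) = \prod_{j,l} \frac{\prod_i \alpha_{jil}^{\overline{n_{jil}}}}{\alpha_{jl}^{\overline{n_{jl}}}}.
\end{equation}

\section{Predictive SGM classifiers}
\label{sec:classifier}
Each class $k = 1,\ldots,K$ has its own decomposable SG $G_L^k$ and training data $\X^{R,k}$ of size $m_k$. The predictive probability $P(\,\cdot \mid \X^{R,k})$ and its factors $P_A(\,\cdot \mid \X^{R,k})$ are obtained from \eqref{eq:ML} for $G_L^k$ by replacing $\alpha_{jil}$ with
\[
\beta_{jil} = \alpha_{jil} + m_{jil},
\]
where $m_{jil}$ is the corresponding count in $\X^{R,k}$. The test data consist of $n$ fixed observations $\X^T_1,\ldots,\X^T_n$. A labeling $T \in \{1,\ldots,K\}^n$ divides them into subsets $\X^{T,k}$, and the simultaneous and marginal classifiers maximize, respectively,
\[
\Psim(T) = \prod_{k=1}^K P(\X^{T,k} \mid \X^{R,k})
\qquad \text{and} \qquad
\Pmar(T) = \prod_{k=1}^K \; \prod_{h:\,T(h)=k} P(\X^T_h \mid \X^{R,k}).
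\]
Two classifiers are \textit{asymptotically equivalent} if, for all test data and every $T$, the ratio of their scores tends to one as the training data grow. This is the meaning of the term in the proofs of \citet{Nyman14}, who show that the difference of the logarithms tends to zero. The following are their two theorems, with the hypotheses used in their Appendices B and C written out.

\begin{theorem}
\label{th:marSim}
If every $\beta_{jil}$ tends to infinity in every class, then the marginal and simultaneous SGM classifiers are asymptotically equivalent.
\end{theorem}
\begin{proof}
Given in Appendix A.
\end{proof}

\begin{theorem}
\label{th:GMSGM}
Suppose that in each class $m_k \to \infty$ and the relative frequencies in the training data converge to a distribution $p_k$, which is positive on every outcome of every clique of $G_L^k$ and satisfies its strata. Then the marginal and simultaneous SGM classifiers, and the marginal and simultaneous GM classifiers with the same underlying graphs, are all asymptotically equivalent.
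\end{theorem}
\begin{proof}
Given in Appendix B.
\end{proof}

Both statements concern individual sequences of training data. Under the infinitely exchangeable sampling considered by \citet{Nyman14} the relative frequencies converge almost surely, so the theorems apply to each sample path on which the limits have the stated properties.

When the structures are learned, \citet{Nyman14} justify the use of a common underlying graph by asserting, without proof, that the optimal SGM and GM share one in the limit. The next result shows that this assertion is not needed. It is a supplement and plays no part in the proofs of Theorems \ref{th:marSim} and \ref{th:GMSGM}. Each candidate structure is understood to come with fixed orderings and hyperparameters.

\begin{theorem}
\label{th:learned}
Suppose that in each class $m_k \to \infty$ and the relative frequencies in the training data converge to a strictly positive distribution $p_k$. Let the structure of each class maximize the marginal likelihood of its training data, among decomposable SGs for the SGM classifiers and among decomposable graphs for the GM classifiers. Then all four scores converge to $\prod_{h=1}^n p_{T(h)}(\X^T_h)$, and hence the four classifiers are asymptotically equivalent.
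\end{theorem}
\begin{proof}
Given in Appendix C.
\end{proof}

Since there are finitely many labelings, asymptotic equivalence holds uniformly in $T$. A labeling that is optimal for one classifier is therefore optimal for the other up to a factor tending to one. In Theorems \ref{th:GMSGM} and \ref{th:learned} the four scores have a common limit, and if it has a unique maximizer, all four classifiers eventually return that labeling.

\section{Numerical examples}
\label{sec:examples}
First take one binary feature with updated hyperparameters $\beta_0$ and $\beta_1$, and assign two test observations, both equal to $1$, to the same class. Then
\[
\frac{\Psim}{\Pmar} = \frac{1+1/\beta_1}{1+1/(\beta_0+\beta_1)}.
\]
For $\beta_0=\beta_1=1$, $10$ and $100$ the ratio is $4/3$, $22/21$ and $202/201$. If the outcome $1$ never occurs in the training data, the ratio tends instead to $1+1/\alpha_1$. The hypothesis of Theorem \ref{th:marSim} thus cannot be replaced by $m_k \to \infty$.

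Next take a clique of three binary features, with the stratum $X_1=1$ on the edge $\{2,3\}$. Let $X_1$ and $X_2$ be independent and uniform, and given their values let $X_3$ equal $X_2$ with probability $3/4$. This distribution violates the stratum. The predictive probability of $(1,1,1)$ tends to $3/16$ under the GM and to $1/8$ under the SGM, so the condition on the strata cannot be dropped from Theorem \ref{th:GMSGM}.

Finally take one binary feature, two classes with $\beta_0=\beta_1=b$ in both, and the test observations $0$ and $1$. All four labelings have marginal score $1/4$. The simultaneous score is $1/4$ if the labels differ and $b/(4b+2)<1/4$ if they agree. In the presence of ties, asymptotically equivalent classifiers may thus have different sets of maximizers for arbitrarily large training data.

\section{Discussion}
The marginal and simultaneous scores differ only in that one has powers where the other has rising factorials. Their equivalence therefore uses no property of the graph or the strata, and the same proof applies to any score formed from finitely many Dirichlet-multinomial factors and their reciprocals. The strata matter only in the comparison with GMs, where the one fact required is that an average of equal conditional probabilities equals each of them.

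Theorem \ref{th:learned} is stated for a global optimum, which a stochastic search may miss. Its proof, however, covers any search that returns a structure with marginal likelihood at least that of the complete graph.

\appendix

\section*{Appendix A: proof of Theorem \ref{th:marSim}}
By \eqref{eq:ML} it is enough to compare the factors of the two scores that belong to one class $k$ and one clique or separator. Let $n_{jil}$ be the counts in $\X^{T,k}$. The factors in $\Psim$ and $\Pmar$ are, respectively,
\[
\prod_{j,l} \frac{\prod_i \beta_{jil}^{\overline{n_{jil}}}}{\beta_{jl}^{\overline{n_{jl}}}}
\qquad \text{and} \qquad
\prod_{j,l} \frac{\prod_i \beta_{jil}^{n_{jil}}}{\beta_{jl}^{n_{jl}}}.
\]
The first expression is \eqref{eq:rising}. For the second, apply \eqref{eq:rising} to each observation separately. Every count $r$ is then $0$ or $1$, so $b^{\overline{r}} = b^r$, and multiplying over the observations adds the exponents. The counts are fixed, every $\beta$ tends to infinity, and
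\[
\frac{b^{\overline{r}}}{b^r} = \prod_{t=0}^{r-1}\Bigl(1+\frac{t}{b}\Bigr) \longrightarrow 1 \qquad \text{as } b \to \infty.
\]
Hence the ratio of the two expressions tends to one. \qed

\section*{Appendix B: proof of Theorem \ref{th:GMSGM}}
Fix a class $k$, write $p=p_k$, and consider a clique or separator $A$. With or without strata,
\[
\beta_{jil}/m_k \longrightarrow p(X_j=i,\ \Pi_j \in l) > 0.
\]
Theorem \ref{th:marSim} therefore applies to both models, and it is enough to compare their marginal scores, one observation $x$ at a time. If $l_j$ denotes the group containing $(x_1,\ldots,x_{j-1})$, then
\begin{equation}
\label{eq:limit}
P_A(x \mid \X^{R,k}) = \prod_j \frac{\beta_{j x_j l_j}}{\beta_{j l_j}} \longrightarrow \prod_j p(X_j=x_j \mid \Pi_j \in l_j).
\end{equation}
Since $p$ satisfies the strata, merged parent outcomes give $X_j$ the same conditional distribution, and hence so do all outcomes in a group. The $j$th factor of the limit is thus $p(x_j \mid x_1,\ldots,x_{j-1})$, and by the chain rule the limit is $p(x_A)$. This is positive and is the same with or without strata. \qed

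\section*{Appendix C: proof of Theorem \ref{th:learned}}
Fix a class, with training observations $z_1,z_2,\ldots$ and limiting distribution $p$. For a candidate structure $M$, let $q_A^M(x_A)$ denote the limit in \eqref{eq:limit}. That convergence did not require $p$ to satisfy the strata, so for every $x$,
\begin{equation}
\label{eq:q}
P(x \mid z_1,\ldots,z_m, M) \longrightarrow q^M(x) = \frac{\prod_C q_C^M(x_C)}{\prod_S p(x_S)} > 0.
\end{equation}
For the complete graph without strata, which is a candidate in both searches, $q^M=p$.

We first check that $q^M$ is always a probability distribution. For a clique $C$,
\[
q_C^M(x_C) = p(x_1,\ldots,x_{d-1})\, p(X_d=x_d \mid \Pi_d \in l_d)
\]
is a distribution, and we claim that its marginal on any separator $S \subset C$ is $p(x_S)$. If $d \notin S$, this follows by summing over $x_d$ first. If $d \in S$, no edge from $d$ to another node of $S$ is stratified, so the outcomes in a group agree on $S \setminus \{d\}$. Summing over the parent outcomes in a group $l$ gives $p(\Pi_d \in l,\ X_d=x_d)$, and summing this over the groups compatible with $x_S$ gives $p(x_S)$, as claimed. Consequently $q_{C_t}^M(x_{C_t})/p(x_{S_t})$ sums to one over the features in $C_t \setminus S_t$, which occur in no earlier clique. Summing these out for $t=c,\ldots,2$, and then summing over $x_{C_1}$, gives $\sum_x q^M(x)=1$.

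Next we use the prequential factorization of the marginal likelihood \citep{Dawid84}. The gamma ratios in \eqref{eq:ML} telescope when observations are added one at a time, so
\[
\frac{1}{m}\log P(z_1,\ldots,z_m \mid M) = \frac{1}{m}\sum_{t=1}^m \log P(z_t \mid z_1,\ldots,z_{t-1},M) \longrightarrow \sum_x p(x)\log q^M(x).
\]
The limit holds because, by \eqref{eq:q} and the finiteness of the outcome space, the $t$th summand differs from $\log q^M(z_t)$ by a quantity tending to zero. Since $\log u \leq u-1$, with equality only at $u=1$, we have Gibbs' inequality
\[
\sum_x p(x) \log\frac{q^M(x)}{p(x)} \leq \sum_x \bigl(q^M(x)-p(x)\bigr) = 0,
\]
with equality only if $q^M=p$. Any candidate with $q^M \neq p$ therefore eventually has a smaller marginal likelihood than the complete graph.

There are finitely many candidates, so from some point on both searches select only structures with $q^M=p$, and the convergence in \eqref{eq:q} is uniform over these. This gives the stated limit for the marginal scores. As each $p_k$ is strictly positive, Theorem \ref{th:marSim} applies to each of the finitely many choices of structures, and the simultaneous scores have the same limit. \qed

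\end{document}
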